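# Counting metastable states in the modularity landscape with a real Gaussian integral: A short proof of the Kawamoto–Kabashima formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawamoto and Kabashima estimated the mean number of metastable states of modularity in the stochastic block model, using two approximations and a complex saddle-point calculation. We prove their formula, in both its general and its symmetric form, by evaluating one two-dimensional real integral to within a factor of two. A separate argument shows that, in the symmetric model, both approximations become exact at large average degree. The proof also corrects the reading of the formula: its nontrivial solutions count states at a given overlap with the planted partition, whereas the total count is always exponential.

*Introduction*— Greedy modularity maximization [1,2] stops when no vertex gains by changing its group. Kawamoto and Kabashima [3], hereafter KK, counted these stopping points for the stochastic block model. Following the spin-glass calculation of Tanaka and Edwards [4], they introduced Fourier variables, fixed the degrees in the null model, and applied a *rotating wave approximation*. They then evaluated the result formally at a saddle point in ten order parameters and their ten conjugates.

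Related counts have been made rigorous. Addario-Berry *et al.* [5] treated the Sherrington–Kirkpatrick model, and Refs. [6–8] treated stable partitions of random graphs without planted groups. For the block model, Ref. [9] studies nearly optimal partitions. The work closest to ours is that of McKenna and Wu [10]. They make Gaussian local fields independent by conditioning on a few shared variables, a device that is classical for normal probabilities [11], and then apply theorems of Sanov and Varadhan. Their setting has finitely many types and no planted labels.

We use the same conditioning, but need no large-deviation theorem. In the block model, the curvature of the remaining exponent is controlled by a stochastic matrix, and this determines the integral up to a factor of two at every size. Sections I and II of the Supplemental Material contain the whole proof of KK's formula. Section III goes beyond their statement by removing the approximations. We write KK(n) for Eq. (n) of Ref. [3].

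*Stochastic block model*— Each of $N$ vertices has a planted label $\sigma_i\in\{1,2\}$. Group $\sigma$ contains a fraction $\gamma_\sigma$ of the vertices, and this fraction has a positive limit. Edges occur independently with probabilities $\rho_{ij}=C_{\sigma_i\sigma_j}/N$, and $A$ is the adjacency matrix. As in Ref. [3], the structure is assortative; we need only $C_{11},C_{22}>0$ and $C_{12}^2\le C_{11}C_{22}$. Put $c_\sigma=\sum_{\sigma'}C_{\sigma\sigma'}\gamma_{\sigma'}$.

In the *symmetric* model, the groups have equal size and $\epsilon=\rho_{\rm out}/\rho_{\rm in}\in[0,1)$. With $t_i=\pm1$ marking the two groups, we write

$$
\rho_{ij}=\frac cN(1+\theta t_it_j),\qquad \theta=\frac{1-\epsilon}{1+\epsilon},\qquad \kappa=\theta\sqrt c .
$$

*Modularity maximization and its metastable states*— Let $k_i$ be the degree of vertex $i$, and let $\alpha$ be the resolution parameter, with $\alpha N$ fixed. The modularity of $\boldsymbol s\in\{\pm1\}^N$ is $\sum_{ij}s_i(A_{ij}-\alpha k_ik_j)s_j$. The state $\boldsymbol s$ is *metastable* if no single flip increases it, that is, if

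$$
\lambda_i\equiv s_i\sum_{j\ne i}(A_{ij}-\alpha k_ik_j)s_j\ge0\quad\text{for all }i. \tag{1}
$$

Let $\mathcal N$ be the number of metastable states. In the symmetric model, call $m=N^{-1}\sum_is_it_i$ the *overlap*, and let $\mathcal N(m)$ count the metastable bisections ($\sum_is_i=0$) with overlap $m$. Here $m$ ranges over the values that bisections attain.

*Number of metastable states*— KK's approximations amount exactly to prescribing the $k_i$ and replacing Eq. (1) by the Gaussian fields

$$
\lambda_i=\mu_i+(C^{1/2}z)_{\sigma_i}+\sqrt{c_{\sigma_i}}\,g_i,\qquad 
\mu_i=s_i\sum_j(\rho_{ij}-\alpha k_ik_j)s_j . \tag{2}
$$

The $g_i$ are independent standard normals, and $z\in\mathbb R^2$ is an independent centered normal vector with covariance $I/N$. We denote the resulting mean count by $[\,\cdot\,]_{\rm RW}$ and the true graph average by $[\,\cdot\,]_A$.

The general formula is Theorem S1 of the Supplemental Material. Here we state the symmetric case. Let $\Phi$ be the standard normal distribution function, let $L=\log\Phi$, and define

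$$
H(m)=-\sum_{\tau=\pm1}\tfrac{1+\tau m}2\log\tfrac{1+\tau m}2,\qquad 
\ell_m(x)=\sum_{\tau=\pm1}\tfrac{1+\tau m}2L(x+\tau\kappa m),
$$

$$
f(m)=H(m)+\max_{x\in\mathbb R}\left\{\ell_m(x)-\tfrac12x^2\right\}. \tag{3}
$$

**Theorem 1.** *Consider the symmetric model with $k_i=c$ and $\alpha N=1/c$.*

*(a) For every even $N$,*

$$
(N+1)^{-2}e^{Nf(m)}\le[\mathcal N(m)]_{\rm RW}\le e^{Nf(m)} .
$$

*(b) The stationary points of $f$ in $(-1,1)$ correspond one-to-one to the real solutions $(x,F,m)$ of*

$$
x=\frac1Z\sum_\tau e^{\tau F}\Phi'(y_\tau),\quad 
F=\frac\kappa Z\sum_\tau\tau e^{\tau F}\Phi'(y_\tau),\quad 
m=\frac1Z\sum_\tau\tau e^{\tau F}\Phi(y_\tau), \tag{4}
$$

*where $y_\tau=x+\tau\kappa m$ and $Z=\sum_\tau e^{\tau F}\Phi(y_\tau)$. At each solution,*

$$
f(m)=-\tfrac12x^2-mF+\log Z . \tag{5}
$$

*(c) For every $c$ and $\epsilon$, $N^{-1}\log[\mathcal N]_{\rm RW}\to f(0)=\max_x\{\log2\Phi(x)-x^2/2\}>0$.*

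Under the substitution $\hat E_1=\sqrt c\,x$, $\tilde F_1=F$, $\tilde G_1=c\theta m$, Eq. (4) is KK(10)–(12) and Eq. (5) is KK(7). Thus every solution of their equations gives the exponent of a definite count. The value $f(0)\approx0.1992$ is the constant of Ref. [4].

*Detectability limit*— KK locate the limit by the condition KK(13), which says that Eq. (5) vanishes. By part (c), this cannot be a transition in the total count. By part (b), it says that a stationary value of $f(m)$ is zero.

**Corollary.** *There is a $\kappa^*$ such that KK(13) has a solution all along the curve*

$$
\epsilon^*=\frac{\sqrt c-\kappa^*}{\sqrt c+\kappa^*},\qquad \sqrt c\ge\kappa^* .
$$

*For sufficiently small $c$, every solution of Eq. (4) has $f>0$, whatever the value of $\epsilon$.*

*Sparse graphs without approximations*— Equation (3) also describes the original problem, with Bernoulli edges and the actual degrees in Eq. (1).

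**Theorem 2.** *In the symmetric model, fix $\kappa$ and let $\alpha N=1/c$. As $c\to\infty$, uniformly in even $N\ge c^2$ and in $m$,*

$$
N^{-1}\log[\mathcal N(m)]_A=f(m)+o(1),\qquad N^{-1}\log[\mathcal N]_A=f(0)+o(1).
$$

The condition $c\to\infty$ cannot simply be dropped. Isolated vertices can be flipped freely in a maximizer of modularity, so Jensen's inequality gives $\liminf_NN^{-1}\log[\mathcal N]_A\ge e^{-c}\log2$. This exceeds $f(0)$ when $c\le1$.

*Discussion*— Under KK's own approximations, their counting formula follows from conditioning, a curvature bound, and the usual estimate of binomial coefficients. The dominant saddle point of the symmetric model is identified without an ansatz.

Our results, like KK's formula, concern mean counts. Where $f(m)<0$ and $c$ is large, Theorem 2 and Markov's inequality show that metastable bisections of overlap $m$ are absent with high probability. The identification of KK(13) with the failure of greedy algorithms is a heuristic that Ref. [3] supports by simulations. We do not prove it, nor do we certify the numerical estimate $c\approx7$ given there.

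---

# Supplemental Material

## I. On the meaning of the "rotating wave approximation"

KK treat the degrees as given numbers in KK(S5). In KK(S8) and KK(S13), they expand to second order in the Fourier variables $\phi_i$ and retain the terms $i=j$. These steps replace the characteristic function of $(\lambda_i)$ by

$$
\exp\Big[\mathrm i\sum_i\mu_i\phi_i-\tfrac14\sum_{ij}\rho_{ij}(\phi_i+\phi_j)^2\Big].
$$

This is the characteristic function of a Gaussian vector with mean $\mu_i$ and covariance $c_{\sigma_i}\delta_{ij}+\rho_{ij}$, which is the vector in Eq. (2). Their $\phi$ integrals represent the step functions of the $\lambda_i$. The quantity they evaluate is therefore

$$
[\mathcal N]_{\rm RW}=\sum_{\boldsymbol s}P(\boldsymbol s),\qquad P(\boldsymbol s)=\Pr\{\text{all the fields (2) are nonnegative}\}.
$$

## II. Derivation of the number of metastable states

We use two standard facts, the first of which is in Ref. [12]:

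$$
-1<L''<0\ \text{ on }\mathbb R,\qquad \frac{e^{nH(m)}}{n+1}\le\binom n{n(1+m)/2}\le e^{nH(m)} . \tag{S1}
$$

Given $z$, the fields (2) are independent. Hence

$$
P(\boldsymbol s)=\frac N{2\pi}\int_{\mathbb R^2}e^{N\Omega(z)}dz,\qquad 
\Omega(z)=-\frac{|z|^2}2+\frac1N\sum_iL\Big(\frac{\mu_i+(C^{1/2}z)_{\sigma_i}}{\sqrt{c_{\sigma_i}}}\Big).
$$

By Eq. (S1),

$$
I\preceq-\nabla^2\Omega\preceq I+C^{1/2}\operatorname{diag}(\gamma_\sigma/c_\sigma)\,C^{1/2}.
$$

The last term has the same eigenvalues as the stochastic matrix $(C_{\sigma\sigma'}\gamma_{\sigma'}/c_\sigma)$, so it is at most $I$. If $z^*$ maximizes $\Omega$, then $\Omega(z^*)-\Omega(z)$ lies between $|z-z^*|^2/2$ and $|z-z^*|^2$. Integration gives

$$
\boxed{\ \tfrac12\,e^{N\max\Omega}\le P(\boldsymbol s)\le e^{N\max\Omega}.\ } \tag{S2}
$$

It remains to sum over $\boldsymbol s$. Divide the vertices into classes $a=(\sigma,k)$ by label and prescribed degree. The degrees are nonnegative integers, or are all equal to $c$. Suppose that the class fractions $w_a^N$ approach $w_a=\gamma_\sigma\mathcal P_\sigma(k)$ in the sense that

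$$
\sum_a(1+k^2)\,|w_a^N-w_a|\to0 .
$$

This covers the regular case and, almost surely, degrees sampled from KK's Poisson distributions. For class magnetizations $m_a\in[-1,1]$, write $\langle X\rangle_a=\sum_{s=\pm1}\frac{1+sm_a}2X(s)$, and set

$$
J_{aa'}=C_{\sigma\sigma'}-\alpha Nkk',\quad G_a=\sum_{a'}J_{aa'}w_{a'}m_{a'},\quad \hat E=C^{1/2}z,\quad y_a(s)=\frac{\hat E_\sigma+sG_a}{\sqrt{c_\sigma}},
$$

$$
\mathcal F(\boldsymbol m,z)=-\frac{|z|^2}2+\sum_aw_a\big[H(m_a)+\langle L(y_a)\rangle_a\big].
$$

**Theorem S1.** *We have $N^{-1}\log[\mathcal N]_{\rm RW}\to\max\mathcal F$. Every maximizer satisfies Eq. (S3) below on the classes with $w_a>0$, and the maximum equals Eq. (S4).*

*Proof.* Let $\mathcal F_N$ be $\mathcal F$ with the finite-$N$ values of $w_a$ and $c_\sigma$. Because $\sum_ik_i=O(N)$, only $K=O(\sqrt N)$ classes are occupied. There are at most $(N+1)^K=e^{o(N)}$ attainable vectors $\boldsymbol m$. Equations (S1) and (S2) therefore give

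$$
N^{-1}\log[\mathcal N]_{\rm RW}=\max_{\boldsymbol m\text{ attainable}}\ \max_z\ \mathcal F_N(\boldsymbol m,z)+o(1).
$$

We have $G_a=O(1+k)$ and $0\le-L(y)=O(1+y^2)$. Comparison with $z=0$ thus confines the maximizing $z$ to a fixed ball, on which the bracket in $\mathcal F$ is $O(1+k^2)$. Large degrees consequently contribute uniformly little. It follows that $\mathcal F_N\to\mathcal F$ uniformly, and that $\mathcal F$ is continuous on the compact product of the ball and the intervals $[-1,1]$. Every $\boldsymbol m$ is a coordinatewise limit of attainable vectors on the classes with $w_a>0$. This proves the limit.

### A. Saddle-point conditions

Put $\Psi_a(s)=L'(y_a(s))$. Since $L'(y)=O(1+|y|)$, we may differentiate $\mathcal F$ term by term. The infinite slope of $H$ at $\pm1$ forces $|m_a|<1$ at a maximizer. Define

$$
F_a=\sum_{a'}\frac{J_{aa'}w_{a'}}{\sqrt{c_{\sigma'}}}\langle s\Psi_{a'}\rangle_{a'},\qquad Z_a=\sum_se^{sF_a}\Phi(y_a(s)).
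$$

The derivative of $\mathcal F$ in $m_a$ is $w_a[F_a+\frac12\sum_ssL(y_a(s))-\operatorname{artanh}m_a]$. Setting it and the gradient in $z$ to zero yields

$$
\frac{1+sm_a}2=\frac{e^{sF_a}\Phi(y_a(s))}{Z_a},\qquad 
\hat E_\sigma=\sum_{a'}\frac{C_{\sigma\sigma'}w_{a'}}{\sqrt{c_{\sigma'}}}\langle\Psi_{a'}\rangle_{a'} . \tag{S3}
$$

The first equation gives $H(m_a)+\langle L(y_a)\rangle_a=\log Z_a-m_aF_a$. The identity $z\cdot\nabla_z\mathcal F=0$ gives $|z|^2=\sum_aw_a\hat E_\sigma\langle\Psi_a\rangle_a/\sqrt{c_\sigma}$. Using the symmetry of $J$, we obtain

$$
\max\mathcal F=\sum_aw_a\Big[\log Z_a-\frac{\frac12\hat E_\sigma\langle\Psi_a\rangle_a+G_a\langle s\Psi_a\rangle_a}{\sqrt{c_\sigma}}\Big]. \tag{S4}
$$

This completes the proof of Theorem S1. ∎

To recover KK's notation, split $F_a=\hat F_\sigma+k\hat F_c$ and $G_a=\hat G_\sigma+k\hat G_c$ according to the two terms of $J$, and put $B_{\sigma\sigma'}=\gamma_\sigma\gamma_{\sigma'}C_{\sigma\sigma'}$. Equation (S3) and the definitions of $F_a,G_a$ become KK(S21)–(S25). Equation (S4) becomes KK(S28)–(S30), once the factor $c_\sigma^{-3/2}$ printed on the first term of KK(S30) is also applied to the second.

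### B. Symmetric stochastic block model

*Proof of Theorem 1.* Here $\mu_i=c\theta m\,s_it_i$. Let $(x,x')$ be the coordinates of $z$ in the basis $(1,\pm1)/\sqrt2$. The two values of $\hat E_\sigma/\sqrt c$ are then $x_{1,2}=x\pm\sqrt\theta\,x'$.

(a) For a bisection, $s_it_i$ has mean $m$ in each group, so

$$
\Omega=\tfrac12\big[\ell_m(x_1)+\ell_m(x_2)-x^2-x'^2\big].
$$

This is concave and even in $x'$, so we may put $x'=0$, and $\max\Omega=f(m)-H(m)$. There are $\binom{N/2}{N(1+m)/4}^2$ such bisections. Apply Eqs. (S1) and (S2), noting that $2(N/2+1)^2\le(N+1)^2$.

(b) The expression maximized in Eq. (3) has second derivative at most $-1$, so its maximizer is unique and smooth in $m$ and $\kappa$. Stationary points of $f$ thus correspond to critical points of $H(m)+\ell_m(x)-x^2/2$. Put $p_\tau=(1+\tau m)/2$ and $F=\kappa\sum_\tau\tau p_\tau L'(y_\tau)$. As in Sec. II A, the two derivatives vanish exactly when

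$$
x=\sum_\tau p_\tau L'(y_\tau),\qquad p_\tau=e^{\tau F}\Phi(y_\tau)/Z .
$$

Since $L'=\Phi'/\Phi$, these conditions and the definition of $F$ are Eq. (4). Averaging the logarithm of the second condition with weights $p_\tau$ gives Eq. (5).

(c) Among intervals of a given length, the centered one has the largest Gaussian mass. Hence, for all $y$ and $\beta$,

$$
\Phi(y+\beta)+\Phi(y-\beta)=1+\Phi(\beta+y)-\Phi(\beta-y)\le2\Phi(|y|).
$$

By Jensen's inequality, $H(m_\sigma)+\langle L(y_\sigma)\rangle_\sigma\le\log\sum_s\Phi(y_\sigma(s))\le\log2\Phi(|x_\sigma|)$. Also $|z|^2\ge(x_1^2+x_2^2)/2$, because $\theta\le1$. Thus $\mathcal F\le f(0)$, with equality attained at $m_1=m_2=x'=0$ and the optimal $x$. Finally, $\log2\Phi(x)-x^2/2$ vanishes with positive slope at $x=0$, so $f(0)>0$. ∎

*Proof of the Corollary.* Let $m_\kappa$ be the largest root of $m=2\Phi(\kappa m)-1$. It is continuous in $\kappa$, equals zero for small $\kappa$, and tends to one as $\kappa\to\infty$. At $m=m_\kappa$ we have $H(m)+\ell_m(0)=0$ and $\ell_m'(0)>0$, so $f(m_\kappa)>0$. On the other hand,

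$$
f(1/2)\le\log2+\max_x\{\tfrac14L(x-\kappa/2)-x^2/2\}\to-\infty\qquad(\kappa\to\infty).
$$

By continuity, $\min_{[0,m_\kappa]}f=0$ for some $\kappa=\kappa^*$. Both endpoint values are positive, so this minimum is a stationary point. Solving $\theta\sqrt c=\kappa^*$ for $\epsilon$ gives the stated curve.

For the second claim, $f-H$ is smooth in $(m,\kappa)$, including at $m=\pm1$, and is constant in $m$ at $\kappa=0$. Since $H''\le-1$, the even function $f$ is strictly concave for small $\kappa$. Its only stationary point is then $m=0$. The claim follows from $\kappa\le\sqrt c$. ∎

## III. Removal of the two approximations

We now prove Theorem 2 by Lindeberg's method of replacing one variable at a time. Reference [7] applies this method to nearly stable partitions. Reference [13] gives a version with relative errors, for functions whose derivatives are bounded by a multiple of the function itself. Our constraints are hard, and we obtain relative errors instead from Harris's inequality [14]: bounded nondecreasing functions of independent real variables are nonnegatively correlated.

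### A. Comparison with Gaussian fields

Fix $b_0<1$ and $R\ge1$. Consider a state with overlap $m$ and magnetization $b=N^{-1}\sum_is_i$, where $|b|\le b_0$. Put

$$
r^2=1-b^2,\qquad Y=\sqrt c\,\Big(\alpha\sum_jk_js_j-b\Big).
$$

Let $|u|,|v|,|\eta|\le R$. All error terms below refer to $c\to\infty$ and are uniform in $N\ge c^2$, the state, and $u,v,\eta$.

Equation (1) can be written exactly as

$$
\lambda_i=\sum_jA_{ij}\big[s_i(s_j-b)-s_iY/\sqrt c+\alpha k_i\big],\qquad 0\le\alpha k_i\le1/c . \tag{S5}
$$

Let $S(u,v)$ be the event that

$$
\Lambda_i\equiv c^{-1/2}\sum_jA_{ij}\big[s_i(s_j-b)+(u-vs_i)/\sqrt c\,\big]\ge0\quad\text{for all }i .
$$

Let $\mathbb P_\eta$ be the graph law reweighted by $e^{N\eta Y}$. Since $NY=c^{-1/2}\sum_{i<j}A_{ij}(s_i+s_j)-N\sqrt c\,b$, its edges are independent, with probabilities

$$
\frac cN\Big[1+\frac{\kappa t_it_j+\eta(s_i+s_j)}{\sqrt c}+O(1/c)\Big]. \tag{S6}
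$$

The normalization is a product over pairs. Expanding its logarithm to second order in $\eta/\sqrt c$ gives

$$
\frac1N\log\mathbb E_0e^{N\eta Y}=\frac{\eta^2}{2cN}\sum_{i<j}\rho_{ij}(s_i+s_j)^2+o(1)=\frac{\eta^2(1+b^2)}2+o(1). \tag{S7}
$$

**Lemma.** *With $\nu_i=u+s_i(\kappa mt_i+\eta r^2-v)$,*

$$
\frac1N\log\mathbb P_\eta(S(u,v))=\max_x\Big\{-\frac{x^2}2+\frac1N\sum_iL\Big(\frac{\nu_i+(1-bs_i)x}r\Big)\Big\}+o(1). \tag{S8}
$$

*Proof.* Equation (S6) and $\sum_j(s_j-b)=\sum_jt_j=0$ give $\mathbb E_\eta\Lambda_i=\nu_i+O(c^{-1/2})$. With $\xi_{ij}=s_is_j(A_{ij}-\mathbb E_\eta A_{ij})/\sqrt c$,

$$
\Lambda_i=\mathbb E_\eta\Lambda_i+\sum_{j\ne i}d_{ij}\xi_{ij},\qquad d_{ij}=1-bs_j+O(c^{-1/2})>0 .
$$

For one pair $\{i,j\}$ at a time, replace its contribution $(d_{ij},d_{ji})\xi_{ij}$ to $(\Lambda_i,\Lambda_j)$ by $(1-bs_j,1-bs_i)W_{ij}$. The $W_{ij}$ are independent centered normals of variance $1/N$. Both contributions are centered, their covariance matrices differ by $O(c^{-1/2}/N)$, and their third absolute moments are $O(c^{-1/2}/N)$.

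Put $\delta=c^{-1/8}$. Let $\chi$ be a smooth nondecreasing function that rises from $0$ to $1$ on either $[-\delta,0]$ or $[0,\delta]$, with $\chi^{(n)}=O(\delta^{-n})$ for $n\le3$. Let $T$ and $T'$ be the expectations of $\prod_l\chi(\Lambda_l)$ just before and after the replacement of $\{i,j\}$. The product $\Pi=\prod_{l\ne i,j}\chi(\Lambda_l)$ does not involve this pair. Taylor expansion of $\chi(\Lambda_i)\chi(\Lambda_j)$ in the pair's contribution gives

$$
|T-T'|=O(\delta^{-3}c^{-1/2}/N)\,\mathbb E\Pi .
$$

At every stage, each $\Lambda_l$ has bounded mean and variance $r^2+o(1)$, and the third absolute moments of its centered summands total $O(c^{-1/2})$. By the Berry–Esseen theorem, $\mathbb E\chi(\Lambda_l)\ge\Pr(\Lambda_l\ge1)\ge p$ for a constant $p>0$. Each $\chi(\Lambda_l)$ is nondecreasing in the independent variables $\xi$ and $W$. Harris's inequality therefore gives

$$
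T,\,T'\ge p^2\,\mathbb E\Pi>0 .
$$

Thus $|\log T-\log T'|=O(c^{-1/8}/N)$, and all the replacements together change the logarithm by $o(N)$. Using both choices of $\chi$, we find that $\mathbb P_\eta(S(u,v))$ lies, up to factors $e^{o(N)}$, between the probabilities that all final fields are at least $\delta$ and at least $-\delta$.

The final fields are Gaussian. Since $N^{-1}\sum_j(1-bs_j)^2=r^2$, comparison of covariances shows that they have the law of

$$
\mathbb E_\eta\Lambda_i+(1-bs_i)x+r_ig_i,\qquad r_i^2=r^2-2(1-bs_i)^2/N,
$$

where $x$ is an independent centered normal of variance $1/N$. Condition on $x$ as in the proof of Eq. (S2). The exponent has second derivative in $[-3,-1]$, so its maximum determines the probability up to a constant factor. The maximizing $x$ is bounded because $L\le0$. Hence the $o(1)$ changes of means, variances and thresholds alter that maximum by $o(1)$. ∎

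Now choose $R\ge1$ with $R^2/4\ge-L(-\kappa)$, and note that $-L(-\kappa)\ge\log2$. Equation (S7) with $\eta=\pm R/2$ gives $\mathbb P_0(|Y|>R)\le e^{-NR^2/4+o(N)}$. By Eq. (S5), metastability together with $Y=v$ implies $S(c^{-1/2},v)$. As $Y$ takes at most $2N^2$ values,

$$
\mathbb P_0(\boldsymbol s\text{ is metastable})\le e^{-NR^2/4+o(N)}+2N^2\sup_{|v|\le R}\mathbb P_0\big(S(c^{-1/2},v)\big). \tag{S9}
$$

### B. Bisections

For $b=0$, the maximum in Eq. (S8) is

$$
\max_x\Big\{\tfrac12\sum_{s=\pm1}\ell_m\big(x+u+s(\eta-v)\big)-\tfrac12x^2\Big\}\le D(u)\equiv\max_x\big\{\ell_m(x+u)-\tfrac12x^2\big\}.
$$

The inequality follows from concavity and is an equality when $\eta=v$. The function $D$ is continuous in $u$, uniformly in $m$, and $D(0)=f(m)-H(m)\ge L(-\kappa)$. Thus the right side of Eq. (S9) is at most $e^{ND(0)+o(N)}$.

For the lower bound, fix $\zeta\in(0,1]$ and put $S=S(-\zeta,0)$. By Eq. (S5), the state is metastable on $S\cap\{|Y|\le\zeta\}$. The Lemma gives $\mathbb P_0(S)=e^{ND(-\zeta)+o(N)}$, whereas

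$$
\mathbb P_0(S,\ \pm Y>\zeta)\le e^{-N\zeta^2}\,\mathbb E_0[e^{\pm N\zeta Y}]\,\mathbb P_{\pm\zeta}(S)\le e^{N[D(-\zeta)-\zeta^2/2]+o(N)} .
$$

For large $c$, the state is therefore metastable with probability at least $\mathbb P_0(S)/2$. Since $\zeta$ is arbitrary, the probability of metastability is $e^{ND(0)+o(N)}$. Multiplying by the number of bisections with overlap $m$ proves the first claim of Theorem 2.

### C. All partitions

Bisections with $m\to0$ give the lower bound on $[\mathcal N]_A$. For the upper bound we need the following inequality, valid for $|q|\le1$ and all real $X,\beta$:

$$
H(q)+\sum_{s=\pm1}\tfrac{1+sq}2L(X+s\beta)-\tfrac12(1-q^2)X^2\le f(0). \tag{S10}
$$

Sampford [12] proved that the inverse Mills ratio has positive second derivative on $\mathbb R$, that is, $L'''>0$. Hence $2LL''-L'^2$ has derivative $2LL'''<0$. It vanishes at $+\infty$ and is therefore positive, which says that $U=\sqrt{-L}$ is convex. With $p_\pm=(1\pm q)/2$ and $U_\pm=U(X\pm\beta)$, the Cauchy–Schwarz inequality and convexity give

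$$
p_+U_+^2+p_-U_-^2\ge p_+p_-(U_++U_-)^2\ge(1-q^2)\,U(X)^2 .
$$

Since $H(q)\le\log2-q^2/2$, the left side of Eq. (S10) is at most

$$
H(q)+(1-q^2)\,[f(0)-\log2]\le f(0)-q^2\big[\tfrac12+f(0)-\log2\big].
$$

The last bracket is positive, because $f(0)-\log2\ge L(\frac12)-\frac18$ and $\Phi(\frac12)>0.69>e^{-3/8}$. This proves Eq. (S10).

Choose $b_0\in(0,1)$ with $H(b_0)\le f(0)$. There are at most $(N+1)e^{Nf(0)}$ states with $|b|>b_0$. Sort the other states by their group magnetizations $(m_1,m_2)$, which take at most $(N+1)^2$ values, and apply Eq. (S9). Its first term contributes at most $e^{o(N)}$ in total.

For its second term, use Eq. (S8), absorb $u=c^{-1/2}$ into the error, and put $X=x/r$. In group $\sigma$, the argument of $L$ has the form $X+s_i\beta_\sigma$. Moreover, $b=(m_1+m_2)/2$ implies $r^2\ge\frac12\sum_\sigma(1-m_\sigma^2)$. After adding the entropy $\frac12\sum_\sigma H(m_\sigma)$, the exponent is thus at most the average of the left side of Eq. (S10) over $(q,\beta)=(m_\sigma,\beta_\sigma)$. Hence $[\mathcal N]_A\le e^{Nf(0)+o(N)}$, which completes the proof of Theorem 2. ∎
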